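# On the optimal rate for the spectrum of high-dimensional integrated covariance matrices when the noise depends on the price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xia and Zhou (2019) study the spectrum of the integrated covariance (ICV) matrix of $p$ stocks, observed through multiple transactions at $n$ time stamps, without restricting the dependence between microstructure noise and prices. This paper determines the accuracy that is possible in such generality. We consider class $\mathcal C$ diffusions with bounded coefficients, deterministic trading times, at least $L$ transactions per stock and stamp with $L\le n$, and short-memory noise of fixed size. For every $p$, the minimax Wasserstein risk for the spectral distribution has order $\min\{1,p^{1/3}(nL)^{-1/6}\}$. For $p\le\sqrt{nL}$, the uncorrected eigenvalues of a pre-averaged matrix attain this rate, so neither Marčenko–Pastur inversion nor shrinkage improves the worst-case order. The lower bound uses i.i.d. Gaussian noise coupled with the whole price path, including its future. For adapted noise, we show that the minimax rate for the matrix is still the same, and that the rate for the spectrum improves by at most a factor $p^{o(1)}$. Some improvement does occur: with adapted noise the spectrum is consistently estimable if and only if $p\le(nL)^{1/2+o(1)}$.

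## 1. Introduction

The eigenvalues of a covariance matrix of asset returns describe how risk is spread over portfolios. Let the latent log prices of $p$ stocks follow
$$dX_t=\mu_t\,dt+\Theta_t\,dW_t,\qquad t\in[0,1],$$
where $W$ is a $p$-dimensional Brownian motion. The integrated covariance matrix is $\mathrm{ICV}=\int_0^1\Theta_t\Theta_t^\top dt$. Following Zheng and Li (2011), we say that $X$ is in class $\mathcal C$ if $\Theta_t=\gamma_t\Lambda$ for a scalar càdlàg process $\gamma$ and a matrix $\Lambda$ with $\operatorname{tr}(\Lambda\Lambda^\top)=p$. Recorded prices differ from $X$ by microstructure noise, and there is empirical evidence that this noise is correlated with the latent price (Hansen and Lunde, 2006).

Xia and Zheng (2018) gave two ways to infer the spectrum of ICV from $n$ noisy observations. The first allows $p\asymp\sqrt n$ and needs noise independent of the price. The second pre-averages over windows of length $n^\beta$, with $\beta>1/2$ and $p\asymp n^{1-\beta}$. It imposes moment and mixing conditions on the noise of each stock, and no condition on the joint law of noise and price. Wang, Xia and Zhou (2019) extended the second approach to time stamps that contain several unordered transactions. They proved a Marčenko–Pastur equation for their pre-averaged matrix, called PA-ATVA, and built nonlinear shrinkage estimators on it. These limit theorems give no rates.

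Classical optimality results assume independent noise. The best rate for one entry of ICV is then $n^{-1/4}$ (Gloter and Jacod, 2001), and Tao, Wang and Zhou (2013) treat large sparse matrices. Kalnina and Linton (2008) and Barndorff-Nielsen et al. (2011) construct estimators under particular forms of price-dependent noise in fixed dimension. For i.i.d. samples, Liu and Loh (2021) study covariance estimation under Wasserstein contamination. Without contamination, El Karoui (2008) and Kong and Valiant (2017) show that the spectrum can be estimated in dimensions where the matrix cannot. This advantage is the reason for using random matrix theory.

We show that, in the minimax sense, the advantage disappears under the noise assumption of Wang, Xia and Zhou (2019). Suppose that the coefficients are bounded, the trading times are deterministic, and each stamp holds at least $L$ transactions per stock, where $L\le n$. Put
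$$N=nL,\qquad r=\min\{1,\;p^{1/3}N^{-1/6}\}.$$
Then the spectrum and the matrix both have minimax rate $r$. The main difficulty is the lower bound for the spectrum when $1\ll p\ll\sqrt N$, the range that contains their theorems. Comparing two multiples of the identity gives a bound that is too small by a factor $p^{2/3}$. We close this gap by constructing Gaussian white noise that makes one random factor model imitate another.

This noise is allowed to depend on future prices, so we also study adapted noise. The rate for the matrix and the polynomial order of the rate for the spectrum do not change. However, an estimator that uses the direction of time is then consistent for the spectrum at $p\asymp\sqrt N$ and slightly beyond.

We use the following notation. The spectral, Frobenius and trace norms are $\|A\|$, $\|A\|_F$ and $\|A\|_1$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The Euclidean norm is $|\cdot|$. The empirical spectral distribution of a symmetric matrix $A$ is $F^A$. The Wasserstein distance is $d_W(F,G)=\int|F-G|\,dx$, and total variation is the supremum over events. A standard Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. Positive constants $c,C$ may vary between occurrences and never depend on $p$, $n$ or $L$.

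Section 2 states the results and Section 3 concludes. Appendices A–C contain the proofs, and Appendix D collects auxiliary lemmas.

## 2. Main results

Let $n\ge2$, $1\le L\le n$ and $t_i=i/n$. The $i$th stamp is the interval $(t_{i-1},t_i]$. If the $j$th transaction of stock $q$ occurs at time $s$, its recorded price is $X_s^{(q)}+\varepsilon_j^{(q)}$. For each stock and stamp we observe the unordered list of recorded prices. Fix $C_0\ge2$ and $\omega>0$, on which constants may depend. Our assumptions are as follows.

- **(H.i)** $X$ is in class $\mathcal C$ with deterministic $\Lambda$. The process $W$ is a Brownian motion for a filtration $(\mathcal F_t)$, and $X,\mu,\gamma$ are progressively measurable. Moreover $\|\Lambda\|\le C_0$, $|\mu_t^{(q)}|\le C_0$ and $C_0^{-1}\le|\gamma_t|\le C_0$.
- **(H.ii)** The transaction times are deterministic and may differ across stocks. Every stock trades at least $L$ times in every stamp.
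- **(H.iii)** For every $q$ and every deterministic vector $v$, $\mathbb E\big(\sum_jv_j\varepsilon_j^{(q)}\big)^2\le\omega^2|v|^2$.

Assumption (H.iii) holds, for some $\omega$, when the noise is centred with bounded variances and uniformly summable autocorrelations. It therefore covers the $\rho$-mixing noise of Wang, Xia and Zhou (2019). Unlike them, we keep $\|\mathrm{ICV}\|$ bounded.

Let $\mathcal P$ be the set of models satisfying (H.i)–(H.iii). Let $\mathcal G\subset\mathcal P$ consist of the models in which

- $X_t=\Sigma^{1/2}W_t$ for a deterministic $\Sigma$ with $\|\Sigma-I\|\le1/2$;
- all stocks trade at the times $j/N$, $j=1,\dots,N$;
- the noise vectors $\varepsilon_1,\dots,\varepsilon_N$ are i.i.d. $\mathcal N(0,\omega^2I)$.

The joint law of noise and price is unrestricted in both sets. For a set of models $\mathcal Q$, define
$$\mathcal R_{\rm spec}(\mathcal Q)=\inf_{\widehat F}\sup_{\mathcal Q}\mathbb E\,d_W(\widehat F,F^{\rm ICV}),\qquad
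\mathcal R_{\rm mat}(\mathcal Q)=\inf_{\widehat\Sigma}\sup_{\mathcal Q}\frac1p\,\mathbb E\|\widehat\Sigma-\mathrm{ICV}\|_1 .$$
Lemma D.1 gives $\mathcal R_{\rm spec}\le\mathcal R_{\rm mat}$. All our lower bounds remain valid if the order of the transactions is revealed.

### 2.1. Pre-averaging with a window that depends on the dimension

Let $\overline Y_i\in\mathbb R^p$ contain the average recorded price of each stock in stamp $i$. For $J=(t_a,t_b]$ and a positive integer $h$ with $2h\le b-a$, put
$$\widetilde Y_i=\frac1h\sum_{j=1}^h(\overline Y_{i+h+j}-\overline Y_{i+j}),\qquad
S_{J,h}=\frac1{\psi_h}\sum_{i=a}^{b-2h}\widetilde Y_i\widetilde Y_i^\top,\qquad \psi_h=\frac{2h^2+1}{3h}.$$
This is the pre-averaging estimator of Jacod et al. (2009), applied to stamp averages. As in Christensen, Kinnebrock and Podolskij (2010), we use a long window and omit the bias correction.

**Theorem 2.1.** *Suppose that (H.i)–(H.iii) hold and $p\le\sqrt N$. Take $h=\lceil n/(4(pN)^{1/3})\rceil$ and $S=S_{(0,1],h}$. Then*
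$$\mathbb E\,d_W(F^S,F^{\rm ICV})\le\frac1p\,\mathbb E\|S-\mathrm{ICV}\|_1\le Cp^{1/3}N^{-1/6}.$$

For $p>\sqrt N$ the estimator $I$ has bounded loss. Hence $\mathcal R_{\rm mat}(\mathcal P)\le Cr$ for all $p$.

### 2.2. Lower bound in the presence of price-dependent noise

We first define a family of random factor models. Fix an integer $k\ge3$. Let $V_1,\dots,V_k$ be independent standard Gaussian $p\times p$ matrices, and let $Q_i=V_iV_i^\top/p$. For $\theta\in[0,1]$ and $0<\tau\le1/(32k)$, set
$$v_i(\theta)=2+\cos\frac{2\pi i+\pi\theta}{k},\qquad
\Xi_\theta=\sum_{i=1}^kv_i(\theta)(Q_i-I),\qquad \Sigma_\theta=I+\tau\Xi_\theta. \tag{2.1}$$
For large $p$, the spectral distributions of $\Sigma_0$ and $\Sigma_1$ are at distance of order $\tau$ with high probability; see Lemma D.3.

**Theorem 2.2.** *Take $k=3$ and $\tau=cr$, where $c>0$ is small enough in terms of $\omega$. For all $p,n,L$, one can construct $\Sigma_0$, a process $X$ and vectors $\varepsilon_1,\dots,\varepsilon_N$ on one probability space such that:*

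1. *given $\Sigma_0$, the process $X$ is a Brownian motion with covariance $\Sigma_0$;*
2. *given $\Sigma_0$, the $\varepsilon_j$ are i.i.d. $\mathcal N(0,\omega^2I)$;*
3. *the law of $(X_{j/N}+\varepsilon_j)_{j\le N}$ is within total variation $Cp^{-1/2}$ of the law of $(\Sigma_1^{1/2}W'_{j/N}+\varepsilon'_j)_{j\le N}$. Here $W'$ is a standard Brownian motion, the $\varepsilon_j'$ are i.i.d. $\mathcal N(0,\omega^2I)$, and $\Sigma_1,W',\varepsilon'$ are independent.*

*Moreover, $\mathcal R_{\rm spec}(\mathcal G)\ge c'r$ for a constant $c'>0$ depending only on $\omega$.*

**Corollary 2.1.** *If $\mathcal G\subset\mathcal Q\subset\mathcal P$, then, uniformly in $p\ge1$, $n\ge2$ and $1\le L\le n$,*
$$\mathcal R_{\rm spec}(\mathcal Q)\asymp\mathcal R_{\rm mat}(\mathcal Q)\asymp\min\{1,\;p^{1/3}(nL)^{-1/6}\}.$$

**Remark 2.1.** Wang, Xia and Zhou (2019) take $L$ bounded and $p\asymp n^{1-\beta}$. Over the classes above, the optimal rate is then $n^{-(2\beta-1)/6}$. It is attained with windows of order $n^{(1+\beta)/3}$, shorter than their $n^\beta$. Their restriction $\beta>1/2$ is exactly the condition for this rate to vanish.

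**Remark 2.2.** The proof of Theorem 2.2 has three steps. First, the derivative in $\theta$ of the law of the prices is given exactly by a sixth-order differential operator. Second, we remove four derivatives by Gaussian integration by parts. We choose which four according to the frequencies involved, and this produces the factor $p^{1/3}$. Third, the remaining second-order operator is realized as a covariance between price and noise.

### 2.3. Adapted noise

We now add the following assumption.

- **(H.iv)** The noise of a transaction at time $s$ is $\mathcal F_s$-measurable.

The noise may still depend nonlinearly on past prices of all stocks and on $\Lambda$. Let $\mathcal P_a$ and $\mathcal G_a$ be the subsets of $\mathcal P$ and $\mathcal G$ in which (H.iv) holds.

**Theorem 2.3.** *Suppose that $\mathcal G_a\subset\mathcal Q\subset\mathcal P_a$ and $1\le L\le n$.*

1. *$\mathcal R_{\rm mat}(\mathcal Q)\asymp r$.*
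2. *For every $\epsilon>0$ there is $c_\epsilon>0$ such that*
$$c_\epsilon\min\{1,\;p^{1/3-\epsilon}N^{-1/6}\}\le\mathcal R_{\rm spec}(\mathcal Q)\le Cr.$$
3. *Along any sequence with $N\to\infty$, $\mathcal R_{\rm spec}(\mathcal Q)\to0$ if and only if $\limsup\log p/\log N\le1/2$.*

**Remark 2.3.** By part 3, the noise in Theorem 2.2 cannot be made adapted when $p\asymp\sqrt N$. The estimator behind part 3 multiplies pre-averaged matrices from successive periods, with rapidly increasing window lengths. Noise in an early period cannot align with the sampling error of a later one. Noise in a later period is suppressed by the longer window. Estimating spectral moments from products over distinct samples follows Li, Nguyen and Woodruff (2014) and Kong and Valiant (2017). Splitting in time also appears in the mixed shrinkage estimator of Wang, Xia and Zhou (2019).

## 3. Conclusion

Under (H.i)–(H.iii) with $L\le n$, estimating the spectrum of ICV is as hard, in minimax order, as estimating the whole matrix. For $p\le\sqrt{nL}$ the common rate is $p^{1/3}(nL)^{-1/6}$, and averaging within stamps attains it. Requiring adapted noise leaves both exponents unchanged, but separates the two problems near $p=\sqrt{nL}$. We have not determined the subpolynomial factor in the spectral rate for adapted noise.

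## Appendix A. Proof of Theorem 2.1

Write $\breve\Sigma=\Lambda\Lambda^\top$ and $\mathrm{ICV}_J=\int_J\gamma_t^2dt\cdot\breve\Sigma$. The next proposition is also used in Appendix C.

**Proposition A.1.** *Assume (H.i)–(H.iii). Let $J=(t_a,t_b]$, $2h\le b-a$ and $K=n/h\le4\sqrt N$. There is a nonnegative definite random matrix $S^0$ such that*
$$\mathbb E\|S_{J,h}-S^0\|_1\le Cp\,(K/\sqrt N+K^{-1/2}) \tag{A.1}$$
*and, for every bounded $\mathcal F_{t_a}$-measurable matrix $A$,*
$$\mathbb E\big[\operatorname{tr}A(S^0-\mathrm{ICV}_J)\big]^2\le C\,\mathbb E\big(\|A\|_F^2/K+\|A\|_1^2/K^2\big). \tag{A.2}$$
*In particular, $\mathbb E\|S^0-\mathrm{ICV}_J\|_F^2\le Cp^2/K$.*

*Proof.* Let $Z_t=\int_0^t\gamma_s\Lambda\,dW_s$ and
$$x_i=\frac1h\sum_{j=1}^h(Z_{t_{i+h+j}}-Z_{t_{i+j}})=\int g_i\,dZ,\qquad S^0=\frac1{\psi_h}\sum_{i=a}^{b-2h}x_ix_i^\top .$$
Here $g_i=\min(l,2h-l)/h$ on stamp $i+1+l$ for $1\le l<2h$, and $g_i=0$ elsewhere. The function $\psi_h^{-1}\sum_ig_i^2$ takes values in $[0,1]$ and vanishes outside $J$. It equals 1 on all but at most $4h$ stamps of $J$.

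Each coordinate of $\widetilde Y_i-x_i$ has three parts. The noise part has second moment at most $2\omega^2/(hL)$. The drift part is at most $2C_0h/n$ in absolute value. The last part comes from replacing the stamp averages of $Z$ by the values at the ends of the stamps. It is $h^{-1}$ times a sum of $2h$ uncorrelated stochastic integrals, each of variance at most $C/n$. Since $L\le n$ and $\psi_h\ge2h/3$,
$$\frac1{\psi_h}\sum_i\mathbb E|\widetilde Y_i-x_i|^2\le Cp\Big(\frac{K^2}N+\frac1K\Big),\qquad \frac1{\psi_h}\sum_i\mathbb E|x_i|^2\le Cp.$$
Now (A.1) follows from $\|yy^\top-xx^\top\|_1\le2|x||y-x|+|y-x|^2$ and the Cauchy–Schwarz inequality.

Put $x_i(t)=\int_0^tg_i\,dZ$. By Itô's formula,
$$\eta_i:=x_i^\top Ax_i-\operatorname{tr}(A\breve\Sigma)\int g_i^2\gamma_t^2\,dt=\int g_i(t)\,x_i(t)^\top(A+A^\top)\,dZ_t .$$
Two applications of the Itô isometry give $\mathbb E\eta_i^2\le C\,\mathbb E\|A\|_F^2/K^2$. Also $\mathbb E\eta_i\eta_{i'}=0$ for $|i-i'|\ge2h$. Therefore
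$$\mathbb E\Big(\psi_h^{-1}\sum_i\eta_i\Big)^2\le C\,\mathbb E\|A\|_F^2/K.$$
The difference between $\psi_h^{-1}\sum_i\eta_i$ and $\operatorname{tr}A(S^0-\mathrm{ICV}_J)$ comes from the exceptional stamps, and is at most $C\|A\|_1/K$. This proves (A.2). For the last claim, sum (A.2) over the $p^2$ matrix units. ∎

In Theorem 2.1 we have $1\le(pN)^{1/3}\le\sqrt N\le n$. Thus $2h\le n$ and $\frac45(pN)^{1/3}\le K\le4(pN)^{1/3}$. Using $\|\cdot\|_1\le\sqrt p\,\|\cdot\|_F$, we obtain
$$\frac1p\,\mathbb E\|S-\mathrm{ICV}\|_1\le C\big(\sqrt{p/K}+K/\sqrt N\big)\le Cp^{1/3}N^{-1/6}.$$
Lemma D.1 gives the other inequality of the theorem. ∎

## Appendix B. Proof of Theorem 2.2

We record some properties of (2.1) and then prove three lemmas, one for each step of Remark 2.2.

The sum of a trigonometric polynomial of degree less than $k$ over $k$ equally spaced angles does not depend on their offset. Writing a dot for $d/d\theta$, we get
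$$\sum_iv_i=2k,\qquad\sum_i\dot v_i\,v_i^m=0\quad(0\le m\le k-2). \tag{B.1}$$
In particular $\tau\Xi_\theta\succeq-I/16$. Let $\Omega=\{\max_i\|Q_i\|\le9\}$. By (D.1),
$$\mathbb P(\Omega^c)\le ke^{-p/2},\qquad\mathbb E\|Q_i\|^2\le C,\qquad\|\Xi_\theta\|\le16k\ \text{ on }\Omega. \tag{B.2}$$

In this appendix $K$ is a positive integer. Fix $w\in[0,1]^K$ and $s\in\{1/2,1\}$. Let $R_\theta$ be a $p\times K$ matrix whose columns, given the $Q_i$, are independent with laws $\mathcal N(0,sI+w_j\tau\Xi_\theta)$. For any integer $\ell\ge1$ we may realize it as
$$R_\theta=R'_\theta+G,\qquad G=(4\ell)^{-1/2}(G^1+\dots+G^\ell). \tag{B.3}$$
Here $R'_\theta$ has columns $((s-\frac14)I+w_j\tau\Xi_\theta)^{1/2}G^0_j$, and $G^0,\dots,G^\ell$ are standard Gaussian matrices, independent of each other and of the $Q_i$. Integrate by parts once in each of $G^1,\dots,G^\ell$. For a Schwartz function $\phi$, a fixed $x$ and coordinates $\alpha_1,\dots,\alpha_\ell$, this gives
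$$\mathbb E\,\partial_{\alpha_1}\cdots\partial_{\alpha_\ell}\phi(x+G)=(4\ell)^{\ell/2}\,\mathbb E\big[G^1_{\alpha_1}\cdots G^\ell_{\alpha_\ell}\,\phi(x+G)\big]. \tag{B.4}$$

Let $\partial$ be the $p\times K$ matrix of partial derivatives on $\mathbb R^{p\times K}$, and let $\mathcal L=\partial\operatorname{diag}(w)\,\partial^\top$. The entries of $\partial$ commute, so the usual trace identities apply.

**Lemma B.1.** *For every Schwartz function $\phi$,*
$$\frac d{d\theta}\mathbb E\phi(R_\theta)=\frac{\tau^k}{2p^{k-1}}\sum_{i=1}^k\dot v_iv_i^{k-1}\,\mathbb E\big[\operatorname{tr}(Q_i\mathcal L^k)\phi(R_\theta)\big].$$

*Proof.* By Fourier inversion it suffices to treat $\phi(x)=e^{\mathrm i\langle\xi,x\rangle}$, since all the expressions below grow at most polynomially in $\xi$. On this function $\mathcal L$ acts as $-U$, where $U=\xi\operatorname{diag}(w)\xi^\top$. With $u_i=\tau v_i$,
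$$\mathbb E[\phi(R_\theta)\mid Q_1,\dots,Q_k]=\exp\Big(-\frac s2\|\xi\|_F^2+k\tau\operatorname{tr}U-\frac12\sum_iu_i\operatorname{tr}(Q_iU)\Big).$$
Weighting by this factor makes the columns of $V_i$ independent centred Gaussian vectors with covariance $(I+u_iU/p)^{-1}$. Writing $\chi=\mathbb E\phi(R_\theta)$, we find
$$\mathbb E[Q_i\phi(R_\theta)]=(I+u_iU/p)^{-1}\chi,\qquad
\dot\chi=-\frac\chi2\sum_i\dot u_i\operatorname{tr}\big[U(I+u_iU/p)^{-1}\big].$$
Insert the identity
$$(I+uU/p)^{-1}=\sum_{m=0}^{k-2}(-uU/p)^m+(-uU/p)^{k-1}(I+uU/p)^{-1}$$
in the formula for $\dot\chi$. The polynomial terms cancel by (B.1). What remains is
$$\dot\chi=\frac12\sum_i\dot u_i(u_i/p)^{k-1}\operatorname{tr}\big((-U)^k\,\mathbb E[Q_i\phi(R_\theta)]\big),$$
as claimed. ∎

For the rest of this appendix take $k=3$, $\ell=4$, $s=1/2$ and $w_j=1$. We regard $\mathbb R^{p\times K}$ as a Euclidean space of dimension $pK$. Let $D$ be the operator that multiplies column $j$ by $j$.

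**Lemma B.2.** *Let $Q$ be a fixed symmetric $p\times p$ matrix. There are operators $T,T'$ on $\mathbb R^{p\times K}$, depending measurably on $(Q,G^1,\dots,G^4)$, such that for all $x$ and all Schwartz $\phi$,*
$$\mathbb E\big[\operatorname{tr}(Q\mathcal L^3)\phi(x+G)\big]=\mathbb E\big\langle DT+T',\nabla^2\phi(x+G)\big\rangle .$$
*They satisfy*
$$\|T\|\le Cp\|Q\|\ \text{ surely},\qquad\mathbb E\|T'\|_F\le C\|Q\|\,p^{3/2}\big(1+K^{3/2}e^{-p/2}\big).$$

*Proof.* We may assume $\|Q\|\le1$. For $m\ge0$, let block $m$ consist of the columns $j\le K$ with $2^{m-1}<j\le2^m$. Empty blocks are ignored. A subscript $m$, or $\le m$, selects the columns in block $m$, or in blocks $0,\dots,m$. Put $\mathcal L_m=\partial_m\partial_m^\top$, $\mathcal L_{\le m}=\partial_{\le m}\partial_{\le m}^\top$ and $m_0=\lfloor\log_2p\rfloor$. Then
$$\operatorname{tr}(Q\mathcal L^3)=\operatorname{tr}(Q\mathcal L_{\le m_0}^3)+\sum_{m>m_0}\operatorname{tr}\big[Q(\mathcal L_{\le m}^3-\mathcal L_{\le m-1}^3)\big].$$
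Below, $(P_1,P_2,P_3)$ is a triple made of one $Q$ and two identity matrices.

*Blocks with $m>m_0$.* Use $A^3-B^3=(A-B)A^2+B(A-B)A+B^2(A-B)$. The $m$th summand becomes a sum of three terms of the form
$$\operatorname{tr}\big(P_1\mathcal L_{\le a}P_2\mathcal L_{\le b}P_3\,\partial_m\partial_m^\top\big),\qquad a,b\in\{m-1,m\}.$$
By (B.4), under the expectation such a term can be replaced by $\operatorname{tr}(H\partial_m\partial_m^\top)$, where
$$H=256\,P_1G^1_{\le a}(G^2_{\le a})^\top P_2G^3_{\le b}(G^4_{\le b})^\top P_3 .$$
We have $\operatorname{tr}(H\partial_m\partial_m^\top)\phi=\langle O,\nabla^2\phi\rangle$, where $(Oy)_m=Hy_m$ and the other blocks of $Oy$ vanish. Apply Lemma D.2 to both Gaussian products with $(u,v)=(p,2^m)$. It gives
$$\|O\|\le Cp2^m\quad\text{outside an event of probability at most }4e^{-p}. \tag{B.5}$$

*Blocks with $m\le m_0$.* Expand $\operatorname{tr}(Q\mathcal L_{\le m_0}^3)$ over triples of blocks and sort each triple. Let $n_{abm}\le6$ be the number of distinct rearrangements of $(a,b,m)$. Traces are invariant under cyclic shifts and transposition, so
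$$\operatorname{tr}(Q\mathcal L_{\le m_0}^3)=\sum_{a\le b\le m\le m_0}\frac{n_{abm}}3\sum_{(P_1,P_2,P_3)}\operatorname{tr}(P_1\mathcal L_aP_2\mathcal L_bP_3\mathcal L_m).$$
Sum over $a$. For each pair $b\le m$ this leaves three terms
$$\operatorname{tr}\big[(\partial_m^\top P_1\partial_{\le b})\,\Upsilon\,(\partial_{\le b}^\top P_2\partial_b)(\partial_b^\top P_3\partial_m)\big],$$
where $\Upsilon$ is diagonal and $\|\Upsilon\|\le2$. Apply (B.4) to the first four derivatives. The term is replaced by $\operatorname{tr}(H\partial_b^\top P_3\partial_m)$, with
$$H=256\,\big((G^1_m)^\top P_1G^2_{\le b}\big)\,\Upsilon\,\big((G^3_{\le b})^\top P_2G^4_b\big).$$
Applied to $\phi$, this equals $\langle O,\nabla^2\phi\rangle$, where $(Oy)_m=P_3y_bH^\top$ and the other blocks vanish. Use Lemma D.2 with $(u,v)=(2^m,p)$ for the first product, and with $(u,v)=(2^{(b+m)/2},p)$ for the second. It gives
$$\|O\|\le Cp2^m2^{-(m-b)/4}\quad\text{outside an event of probability at most }4\exp(-2^{m/2}). \tag{B.6}$$

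*Definition of $T$ and $T'$.* Let $DT$ be the sum of those operators $O$ that satisfy their bound (B.5) or (B.6). Let $T'$ be the sum of the others. On block $m$, the operator $D^{-1}$ has norm at most $2^{1-m}$. Hence the $(m,b)$ block of $T$ has norm at most $Cp2^{-(m-b)/4}$ for $b\le m$, and is zero for $b>m$. Summing over block diagonals gives $\|T\|\le Cp$.

In both cases $O$ has rank at most $p2^m$. Also $\mathbb E\|O\|^2\le C(p2^m)^2$, by Lemma D.2 and the independence of the two products. By the Cauchy–Schwarz inequality, $O$ contributes to $\mathbb E\|T'\|_F$ at most $C(p2^m)^{3/2}$ times the square root of its exceptional probability. Nonempty blocks have $2^m<2K$, so
$$\mathbb E\|T'\|_F\le Cp^{3/2}\sum_{m\ge0}(m+1)2^{3m/2}e^{-2^{m/2}/2}+C(pK)^{3/2}e^{-p/2}.$$
The series converges. ∎

The next lemma produces the noise. It uses the Markovian projection idea of Gyöngy (1986). Stochastic integrals are also used to build dependent Gaussian summands in Song (2026, Lemma 2.4).

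**Lemma B.3.** *Let $B$ be a fixed symmetric $d\times d$ matrix and let $\epsilon>0$. Let random vectors $R_\theta\in\mathbb R^d$ and random matrices $M_\theta,M'_\theta$ be continuous in $\theta\in[0,1]$. Suppose that $\|M_\theta\|\le1/4$, that $\mathbb E\sup_\theta\|M'_\theta\|_F\le\epsilon$, and that for all Schwartz $\phi$,*
$$\frac d{d\theta}\mathbb E\phi(R_\theta)=\mathbb E\langle BM_\theta+M'_\theta,\nabla^2\phi(R_\theta)\rangle . \tag{B.7}$$
*Then, on an extension of the probability space, there are $g\sim\mathcal N(0,I/2)$ and $e\sim\mathcal N(0,I)$ with two properties. Each of them, taken alone, is independent of the original $\sigma$-field. The law of $R_0+g+Be$ is within total variation $3\epsilon$ of $\operatorname{Law}(R_1)*\mathcal N(0,I/2+B^2)$.*

*Proof.* Put $\Gamma=I/4+B^2$, and let $\varphi_\theta$ be the density of $\mathcal N(0,I/4+\theta\Gamma)$. Define
$$f_\theta(y)=\mathbb E\varphi_\theta(y-R_\theta),\quad A_\theta(y)=\mathbb E[M_\theta\varphi_\theta(y-R_\theta)],\quad
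\varrho_\theta(y)=\mathbb E\langle M'_\theta,\nabla^2\varphi_\theta(y-R_\theta)\rangle .$$
The target law has density $f_1$. By (B.7) and the heat equation for $\varphi_\theta$,
$$\partial_\theta f_\theta=\sum_{a,b}\partial_a\partial_b\big(\tfrac12\Gamma f_\theta+BA_\theta\big)_{ab}+\varrho_\theta .$$
For a standard Gaussian vector $z$ we have $\mathbb E|z^\top Hz-\operatorname{tr}H|\le\sqrt2\|H\|_F$. Since $I/4+\theta\Gamma\succeq I/4$, it follows that $\|\varrho_\theta\|_{L^1}\le4\sqrt2\,\epsilon$.

The function $A$ and its first two $y$-derivatives are integrable on $[0,1]\times\mathbb R^d$. So we can choose a smooth compactly supported $\zeta:\mathbb R^d\to[0,1]$ with
$$\int_0^1\Big\|\sum_{a,b}\partial_a\partial_b\big((1-\zeta)BA_\theta\big)_{ab}\Big\|_{L^1}d\theta\le(6-4\sqrt2)\,\epsilon .$$
Set $\overline M_\theta=\zeta A_\theta/f_\theta$. It has norm at most $1/4$, and its $y$-derivatives of each order are bounded and jointly continuous. With $\mathcal A_\theta=\langle\Gamma/2+B\overline M_\theta,\nabla^2\rangle$ and its formal adjoint $\mathcal A_\theta^*$, we have
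$$\partial_\theta f_\theta=\mathcal A_\theta^*f_\theta+\widetilde\varrho_\theta,\qquad\int_0^1\|\widetilde\varrho_\theta\|_{L^1}\,d\theta\le6\epsilon. \tag{B.8}$$

Take a standard Gaussian vector $g'$ and Brownian motions $\beta,\beta'$, independent of each other and of the original $\sigma$-field. Starting from $U_0=R_0+g'/2$ and $e_0=0$, solve
$$dU_\theta=\tfrac12\,d\beta_\theta+B\,de_\theta,\qquad
de_\theta=2\overline M\,d\beta_\theta+(I-4\overline M\,\overline M^\top)^{1/2}d\beta'_\theta,$$
where $\overline M=\overline M_\theta(U_\theta)$. The square root is smooth because its argument is at least $3I/4$. The martingale $e_\theta$ has bracket $\theta I$. By Lévy's characterization it is a Brownian motion independent of the original $\sigma$-field. Put $e=e_1$ and $g=(g'+\beta_1)/2$, so that $U_1=R_0+g+Be$.

The diffusion matrix of $U$ is $\Gamma+B\overline M+\overline M^\top B$, so its generator is $\mathcal A_\theta$. Let $\phi$ be smooth and compactly supported with $|\phi|\le1$, and let $u_\theta(y)=\mathbb E[\phi(U_1)\mid U_\theta=y]$. For bounded coefficients with bounded continuous derivatives, Kolmogorov's theorem (Friedman, 1975, Chapter 5) shows that $u$ has bounded continuous first and second $y$-derivatives and solves $\partial_\theta u+\mathcal A_\theta u=0$. Integration by parts in (B.8) gives
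$$\int\phi f_1-\int u_0f_0=\int_0^1\!\!\int u_\theta\widetilde\varrho_\theta\,dy\,d\theta .$$
Since $U_0$ has density $f_0$, we get $|\int\phi f_1-\mathbb E\phi(U_1)|\le6\epsilon$. Take the supremum over $\phi$ and divide by two. ∎

*Proof of Theorem 2.2.*

*Step 1: a sequence model.* Write $(\min(i,j)/N)_{i,j\le N}=O\operatorname{diag}(\lambda_j)O^\top$ with $O$ orthogonal. The eigenvalues are
$$\lambda_j=\Big(4N\sin^2\frac{(2j-1)\pi}{4N+2}\Big)^{-1}\le\frac{4N}{j^2}.$$
Put $\sigma_j=\omega/\sqrt{\lambda_j}$ and $\eta=\omega/(2\sqrt N)$, so that $\sigma_j\ge\eta j$. We shall construct vectors $z_j,e_j$, $j\le N$. Given $\Sigma_0$, the $z_j$ will be i.i.d. $\mathcal N(0,\Sigma_0)$ and the $e_j$ will be i.i.d. $\mathcal N(0,I)$. We then set
$$(X_{1/N},\dots,X_1)=(z_1,\dots,z_N)\operatorname{diag}(\sqrt{\lambda_j})\,O^\top,\qquad
(\varepsilon_1,\dots,\varepsilon_N)=\omega\,(e_1,\dots,e_N)\,O^\top,$$
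and complete the path with Brownian bridges. This ensures properties 1 and 2.

The observations are a fixed invertible linear function of the vectors $y_j=z_j+\sigma_je_j$. In the reference model of property 3, the corresponding vectors are independent $\mathcal N(0,\Sigma_1+\sigma_j^2I)$ given $\Sigma_1$. By choosing $c$ small we ensure that $\tau\le1/96$ and
$$\tau^3\le c_1p\eta, \tag{B.9}$$
where $c_1\le1/96$ is a small absolute constant. Put $K=\min\{N,\lfloor p/\tau^2\rfloor\}$.

*Step 2: the columns $j\le K$.* Let $B$ multiply column $j$ by $\sigma_j$. Apply Lemma B.2 with $Q=Q_i$, conditionally on $(Q_1,Q_2,Q_3,G^0)$, to obtain $T_i,T'_i$. By Lemma B.1, equation (B.7) holds with
$$M_\theta=\frac{\tau^3}{2p^2}\sum_i\dot v_iv_i^2\,B^{-1}DT_i\mathbf 1_\Omega,\qquad
M'_\theta=\frac{\tau^3}{2p^2}\sum_i\dot v_iv_i^2\,\big(T'_i+DT_i\mathbf 1_{\Omega^c}\big).$$
Since $\|B^{-1}D\|\le1/\eta$, (B.9) gives $\|M_\theta\|\le C\tau^3/(p\eta)\le1/4$ for small $c_1$. Next, $\|DT_i\|_F\le C(pK)^{3/2}\|Q_i\|$ and $\tau^3(pK)^{3/2}\le p^3$. Together with (B.2), these yield
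$$\mathbb E\sup_\theta\|M'_\theta\|_F\le C\big(p^{-1/2}+pe^{-p/4}\big)\le Cp^{-1/2}=:\epsilon .$$
Take $g$ and $e$ from Lemma B.3. Put $(z_1,\dots,z_K)=R_0+g$ and $(e_1,\dots,e_K)=e$. Both arrays have the required laws given $\Sigma_0$. The law of $(y_1,\dots,y_K)$ is within $3\epsilon$ of its law in the reference model.

*Step 3: the columns $j>K$.* Consider the posterior law of $\Sigma_1$ given the first $K$ columns in the reference model. Evaluate it at the constructed $(y_1,\dots,y_K)$, and draw $\widetilde\Sigma$ from it. Let
$$\Omega'=\{\|\Sigma_0-I\|\le48\tau,\ \|\widetilde\Sigma-I\|\le48\tau\}.$$
By (B.2) and Step 2, $\Omega'$ fails with probability at most $6e^{-p/2}+3\epsilon$.

If $K<j\le N$, then $j>p/\tau^2$, and (B.9) gives $\sigma_j\ge96\tau$. Conditionally on everything constructed so far, draw the pairs $(z_j,e_j)$ independently from centred Gaussian laws with covariances
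$$\begin{pmatrix}\Sigma_0&E_j\\E_j&I\end{pmatrix},\qquad E_j=\frac{\widetilde\Sigma-\Sigma_0}{2\sigma_j}\,\mathbf 1_{\Omega'} .$$
These matrices are nonnegative definite, because $\|E_j\|\le1/2$ and $\Sigma_0\succeq I/2$. The full sequences $(z_j)$ and $(e_j)$ now have the required laws.

On $\Omega'$, the $y_j$ with $j>K$ are conditionally independent $\mathcal N(0,\widetilde\Sigma+\sigma_j^2I)$. Suppose that we redrew them from these laws outside $\Omega'$. They would then be generated from $(y_1,\dots,y_K)$ by the same Markov kernel as in the reference model. Hence the total variation in property 3 is at most $6\epsilon+6e^{-p/2}\le Cp^{-1/2}$.

*Step 4: the risk.* For almost every $\Sigma_0$ with $\|\Sigma_0-I\|\le48\tau$, the conditional law of $(X,\varepsilon)$ is a model in $\mathcal G$, with the filtration generated by $X$. The same is true of the reference model. Lemma D.3 gives $\mathcal R_{\rm spec}(\mathcal G)\ge c'r$ for all $p$ above a fixed constant. The remaining values of $p$ are covered by (C.2), which uses only Lemma C.1. ∎

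## Appendix C. Proof of Theorem 2.3

The upper bounds in parts 1 and 2 follow from Theorem 2.1. For the lower bounds, we let the noise contain an exponentially weighted average of past returns. This resembles the partial adjustment model of Amihud and Mendelson (1987).

**Lemma C.1.** *Let $0<\delta\le1/2$. There are an invertible $N\times N$ matrix $P$ and a vector $w\in[0,1]^N$, with $|w|^2\le\delta\sqrt N/(2\omega)$, for which the following holds. For every $\Sigma$ with $\|\Sigma-I\|\le\delta$, some model in $\mathcal G_a$ has $\mathrm{ICV}=\Sigma$ and a $p\times N$ observation matrix $Y$ such that the columns of $YP$ are independent $\mathcal N(0,I+w_j(\Sigma-I))$.*

*Proof.* Let $\Delta$ be the difference matrix, $(\Delta x)_j=x_j-x_{j-1}$ with $x_0=0$. Put $\alpha=\delta/(\omega\sqrt N)$ and $\Phi=\alpha(\alpha I+\Delta)^{-1}$. Then $\Phi$ is lower triangular, with $\Phi_{ij}=\alpha(1+\alpha)^{-(i-j+1)}$ for $i\ge j$. Consequently
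$$\|\Phi\|\le1,\qquad\|\Phi\|_F^2\le N\alpha/2,\qquad\Delta\Phi=\alpha(I-\Phi).$$
Since $\Delta+\Delta^\top\succeq0$, we also have $\Phi_s:=(\Phi+\Phi^\top)/2\succeq0$.

First let $p=1$ and $\Sigma=\sigma^2$. Let $\xi_j=\sqrt N(W_{j/N}-W_{(j-1)/N})$, and let $\xi'$ be an $\mathcal F_0$-measurable standard Gaussian vector. Define
$$\varepsilon=\omega\big(\kappa\Phi\xi+(I-\kappa^2\Phi\Phi^\top)^{1/2}\xi'\big),\qquad\kappa=\frac{1-\sigma^2}{2\sigma\delta}\in[-1,1].$$
This noise is adapted and has law $\mathcal N(0,\omega^2I)$. Put $\Gamma=I+N\omega^2\Delta\Delta^\top$. The vector of scaled observed returns, $\sigma\xi+\sqrt N\Delta\varepsilon$, is Gaussian with covariance
$$\sigma^2I+N\omega^2\Delta\Delta^\top+2\sigma\kappa\delta\,(I-\Phi_s)=\Gamma+(\sigma^2-1)\Phi_s .$$
Multiply this vector by $\Gamma^{-1/2}$ and pass to an eigenbasis of $\Gamma^{-1/2}\Phi_s\Gamma^{-1/2}$. The eigenvalues $w_j$ lie in $[0,1]$, and $|w|^2\le\|\Phi\|_F^2\le\delta\sqrt N/(2\omega)$. The transformation does not depend on $\sigma$.

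For general $p$, use this construction independently along the eigenvectors of $\Sigma$. ∎

*Lower bound in part 1.* We have $x-\log(1+x)\le x^2$ for $|x|\le1/2$. So the Kullback–Leibler divergence of the data law in Lemma C.1 from the law with $\Sigma=I$ is at most
$$\tfrac12\,p\,\delta^2|w|^2\le p\,\delta^3\sqrt N/(4\omega). \tag{C.1}$$
Take $\delta=cr$. Then (C.1) is at most $c^3p^2/(4\omega)$.

Suppose first that $p\le p_0$, for an arbitrary fixed $p_0$. Compare $\Sigma=I$ with $\Sigma=(1+\delta)I$. Their spectral distributions are at distance $\delta$. For small $c$, Pinsker's inequality bounds the total variation between the data laws by $1/2$. Therefore
$$\mathcal R_{\rm mat}(\mathcal G_a)\ge\mathcal R_{\rm spec}(\mathcal G_a)\ge\delta/8=c(p_0,\omega)\,r\qquad(p\le p_0). \tag{C.2}$$

For large $p$, put $m=p(p+1)/2$ and consider the $2^m$ symmetric matrices with entries $\pm p^{-1/2}$. At least half of them have norm at most an absolute constant $C_1$ (Vershynin, 2018, Section 4.4). By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ of the matrices. We can therefore choose greedily $M\ge e^{m/8}/2$ matrices of norm at most $C_1$, any two of which satisfy $\|A-A'\|_F^2\ge p/2$. It follows that $\|A-A'\|_1\ge p/(4C_1)$.

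Apply Lemma C.1 to the matrices $\Sigma=I+\delta A/C_1$. Fano's inequality (Tsybakov, 2009, Chapter 2) says that if $M$ laws have divergence at most $a$ from a common law, then every test among them has average error at least $1-(a+\log2)/\log M$. Here this is at least $1/2$ for small $c$ and large $p$. Hence $\mathcal R_{\rm mat}(\mathcal G_a)\ge\delta/(16C_1)$. ∎

*Lower bound in part 2.* Fix $k\ge3$ with $2/(3k)\le\epsilon$. Use (2.1) with
$$\tau=c\min\{1,(p^{1-2/k}/\sqrt N)^{1/3}\},\qquad c\le1/(32k),$$
and take $w$ from Lemma C.1 with $\delta=16k\tau$. The exponent $1-2/k$ also governs the estimation of the $k$th spectral moment from i.i.d. data (Li, Nguyen and Woodruff, 2014; Kong and Valiant, 2017).

Let $R_\theta$ be as in (B.3), with $K=N$, $s=1$ and $\ell=2k$. Whenever $\|\Sigma_\theta-I\|\le\delta$, the conditional law of $R_\theta$ given $\Sigma_\theta$ is that of $YP$ in a model of $\mathcal G_a$. By (B.4),
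$$\mathbb E\big[\operatorname{tr}(Q_i\mathcal L^k)\phi(R_\theta)\big]=(8k)^k\,\mathbb E\big[\operatorname{tr}(Q_iA_1\cdots A_k)\,\phi(R_\theta)\big],\qquad A_l=G^{2l-1}\operatorname{diag}(w)(G^{2l})^\top .$$
The $A_l$ are independent, and each has centred uncorrelated entries of variance $|w|^2$. Since $\mathbb E\|Q_i\|_F^2=2p+1$,
$$\mathbb E\big[\operatorname{tr}(Q_iA_1\cdots A_k)\big]^2=(2p+1)\,p^{k-1}|w|^{2k}.$$
Integrate Lemma B.1 over $\theta$, and take the supremum over Schwartz functions with $|\phi|\le1$. The total variation between $R_0$ and $R_1$ is at most
$$C_k\,p\,(\tau^2|w|^2/p)^{k/2}\le C_k'\,p\,(\tau^3\sqrt N/p)^{k/2}\le C_k'\,c^{3k/2}.$$
This is at most $1/2$ for small $c$. Lemma D.3 proves the bound for large $p$, and (C.2) covers the rest. ∎

*Part 3.* Necessity follows from part 2. For sufficiency, suppose that $p\le N^{1/2+o(1)}$. All limits below are uniform over $\mathcal P_a$. Note that $n\ge\sqrt N\to\infty$.

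Fix $m\ge1$. Split the day into consecutive periods $J_1,\dots,J_m$, each made of $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ stamps. Put
$$\vartheta_j=\int_{J_j}\gamma_t^2dt,\qquad\epsilon_j=4^{j-m-2},\qquad h_j=\lceil nN^{\epsilon_j-1/2}\rceil,\qquad K_j=n/h_j\asymp N^{1/2-\epsilon_j}.$$
Then $\sum_{i<j}\epsilon_i\le\epsilon_j/3$. Since $\epsilon_j\le1/16$, also $K_j^{-1/2}\le CN^{-\epsilon_j}$. For large $N$, Proposition A.1 applies to $S_j=S_{J_j,h_j}$ and provides $S_j^0$.

Let $\widetilde S_j$ be $S_j$ with its eigenvalues capped at $N^{2\epsilon_j}$. Lemma D.1 and the inequality $(x-a)_+\le x^2/a$ give
$$\|\widetilde S_j-S_j\|_1\le\|S_j-S_j^0\|_1+N^{-2\epsilon_j}\|S_j^0\|_F^2 .$$
By Proposition A.1, $\mathbb E\|S_j^0\|_F^2\le Cp(1+p/K_j)$. Together with (A.1), this yields
$$p^{-1}\mathbb E\|\widetilde S_j-S_j^0\|_1\le N^{-\epsilon_j+o(1)}. \tag{C.3}$$

Set $A_j=\breve\Sigma^{m-j}\widetilde S_1\cdots\widetilde S_{j-1}$, so that $\|A_j\|\le C_0^{2m}N^{2\epsilon_j/3}$. By (H.iv), $A_j$ is measurable at the start of $J_j$. This is the only place where sufficiency uses adaptedness. From (A.2) and (C.3),
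$$p^{-1}\mathbb E\big|\operatorname{tr}A_j(\widetilde S_j-\vartheta_j\breve\Sigma)\big|\le N^{-\epsilon_j/3+o(1)}\to0 .$$
Hence the telescoping sum
$$\operatorname{tr}(\widetilde S_1\cdots\widetilde S_m)-\vartheta_1\cdots\vartheta_m\operatorname{tr}\breve\Sigma^m=\sum_{j=1}^m\Big(\prod_{i>j}\vartheta_i\Big)\operatorname{tr}A_j(\widetilde S_j-\vartheta_j\breve\Sigma)$$
is $o(p)$ in mean. The same bounds with $A=I$ show that $\widehat\vartheta_j=p^{-1}\operatorname{tr}\widetilde S_j$ satisfies $\widehat\vartheta_j-\vartheta_j\to0$ in mean. The $\vartheta_j$ are bounded above and away from zero. Therefore
$$\widehat a_m=\frac{(\widehat\vartheta_1+\dots+\widehat\vartheta_m)^m}{\widehat\vartheta_1\cdots\widehat\vartheta_m}\cdot\frac1p\operatorname{tr}(\widetilde S_1\cdots\widetilde S_m)$$
satisfies $\widehat a_m-\int x^m\,dF^{\rm ICV}\to0$ in probability. Set $\widehat a_m=0$ whenever it is undefined.

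From a countable dense set of distributions on $[0,C_0^4]$, choose $\widehat F$ to minimize
$$\sum_{m\ge1}2^{-m}\min\Big\{1,\Big|\int x^m\,dF-\widehat a_m\Big|\Big\}$$
up to an error $1/N$. The criterion at $F^{\rm ICV}$ tends to zero in probability. So the distance between $\widehat F$ and $F^{\rm ICV}$, in the corresponding metric on moment sequences, tends to zero in probability. That metric and $d_W$ both metrize weak convergence on a compact set of distributions, so they are uniformly equivalent there. As the loss is bounded, $\mathbb E\,d_W(\widehat F,F^{\rm ICV})\to0$. ∎

## Appendix D. Useful lemmas

**Lemma D.1** (Lidskii; see Bhatia, 1997, Chapter III). *For symmetric $p\times p$ matrices with ordered eigenvalues,*
$$p\,d_W(F^A,F^B)=\sum_j|\lambda_j(A)-\lambda_j(B)|\le\|A-B\|_1 .$$

For a standard Gaussian $a\times b$ matrix $G$ and $u>0$, Davidson and Szarek (2001, Theorem II.13) give
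$$\mathbb P\big(\|G\|>\sqrt a+\sqrt b+\sqrt{2u}\big)\le e^{-u}. \tag{D.1}$$

**Lemma D.2.** *Let $G,G'$ be independent standard Gaussian matrices of sizes $d\times a$ and $d\times b$, and let $P$ be fixed with $\|P\|\le1$. If $\max(a,b)\le u\le v$ and $d\le v$, then*
$$\mathbb P\big(\|G^\top PG'\|>12\sqrt{uv}\big)\le2e^{-u},\qquad\mathbb E\|G^\top PG'\|^2\le Cuv .$$

*Proof.* Given $G'$, choose $U$ with $\min(d,b)$ orthonormal columns whose span contains the range of $PG'$. Then $\|G^\top PG'\|\le\|G^\top U\|\,\|G'\|$. The matrix $G^\top U$ is standard Gaussian and independent of $G'$. Apply (D.1) to both factors, and note that $(2+\sqrt2)^2<12$. ∎

The last lemma is a case of the method of two fuzzy hypotheses (Tsybakov, 2009, Chapter 2).

**Lemma D.3.** *For each $k\ge3$ there are $p_k$ and $c_k>0$ with the following property. For $\theta=0,1$, let $\mathbb P_\theta$ be a joint law of the matrix $\Sigma_\theta$ in (2.1) and the data. Suppose that, almost surely on $\{\|\Sigma_\theta-I\|\le16k\tau\}$, the conditional law of the data given $\Sigma_\theta$ comes from a model in $\mathcal Q$ with $\mathrm{ICV}=\Sigma_\theta$. If $p\ge p_k$ and the two laws of the data are within total variation $1/2$, then $\mathcal R_{\rm spec}(\mathcal Q)\ge c_k\tau$.*

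*Proof.* By the Marčenko–Pastur theorem (Silverstein and Bai, 1995, Theorem 1.1), the spectral distribution of $\sum_iv_i(\theta)Q_i$ converges weakly in probability to a deterministic law. Its Stieltjes transform $m(z)$ satisfies
$$z=-\frac1m+\sum_{i=1}^k\frac{v_i(\theta)}{1+v_i(\theta)m}.$$
If the limits for $\theta=0$ and $\theta=1$ were equal, these two rational functions of $m$ would agree on an open set, hence everywhere. But $v_k(0)=3$ while all $v_i(1)<3$, so only the first has a pole at $-1/3$.

Thus the limits $\nu_0,\nu_1$ of $F^{\Xi_0},F^{\Xi_1}$ are at a distance $d=d_W(\nu_0,\nu_1)>0$ that depends only on $k$. By (B.2), the convergence also holds in $d_W$. So for $p\ge p_k$, the event
$$\mathcal E_\theta=\{\|\Xi_\theta\|\le16k,\ d_W(F^{\Xi_\theta},\nu_\theta)\le d/4\}$$
has probability at least $7/8$.

Let $H_\theta$ be the image of $\nu_\theta$ under $x\mapsto1+\tau x$. For any estimator $\widehat F$, the two events $\mathcal D_\theta=\{d_W(\widehat F,H_\theta)\ge\tau d/2\}$ cover the sample space. Hence $\mathbb P_0(\mathcal D_0)+\mathbb P_1(\mathcal D_1)\ge1/2$, and $\mathbb P_\theta(\mathcal D_\theta\cap\mathcal E_\theta)\ge1/8$ for some $\theta$. On that intersection the conditional model lies in $\mathcal Q$ and the loss is at least $\tau d/4$. We may take $c_k=d/32$. ∎
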